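# Data-Adaptive Principal Component Analysis With Nonidentically Distributed Errors: The Price of Asymmetry

Claude

*Autonomous unpublished manuscript*

This article asks how much principal component analysis (PCA) can gain from the shape of the error distribution when that shape changes from entry to entry. The signal has rank one and Gaussian directions, and the two dimensions grow proportionally. The errors are independent, with mean zero, unit variance, and bounded moments. Their distributions are otherwise arbitrary, except that all rows, columns, and large submatrices share one limiting pooled distribution, with Fisher information at least $I$. In units where ordinary PCA needs signal strength 1, identically distributed errors are known to allow recovery down to $1/I$. We give one polynomial-time method that goes below 1 for every $I>1$, and reaches $1/I$ when each error is symmetric. Without symmetry, the minimax threshold is asymptotic to $(2I)^{-1/2}$ as $I\to\infty$. In the same limit we find the exact minimax reconstruction error, both near this threshold and at fixed strength. The latter shows a second transition: for a square matrix, asymmetry has no first-order cost if and only if the strength is at least 3.

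**Key Words:** Fisher information; Minimax risk; Phase transition; Principal component analysis; Pseudo data; Skewed data.

## 1. INTRODUCTION

### 1.1 Background

Consider a $p\times n$ data matrix

$$X=L+Z,\qquad L=\lambda uv^T,\qquad \lambda^2=\theta\sqrt{np},\tag{1}$$

where $u\sim N(0,\mathbf I_p/p)$, $v\sim N(0,\mathbf I_n/n)$, and $Z$ are independent, and the entries of $Z$ are independent with mean zero and variance one. We call $\theta$ the strength of the pattern. Under moment conditions, the leading singular vectors of $X$ are informative exactly when $\theta>1$ (Baik, Ben Arous, and Péché 2005; Benaych-Georges and Nadakuditi 2012).

Lim and Oh (2016) proposed to improve on ordinary PCA by using the shape of the errors. Their method applies PCA to pseudo data, built from a composite asymmetric Huber score that is allowed to differ among observations. They had in mind skewed, heavy-tailed, or bimodal errors, and they suggested that such errors distort the minor patterns found by PCA while sparing the major ones.

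For iid errors with a regular density, the possible gain is understood. If the density has Fisher information $I$, transforming each entry by its score lowers the threshold to $1/I$, which is optimal. The problem then behaves like one with Gaussian errors of variance $1/I$; see Lesieur, Krzakala, and Zdeborová (2015) and Perry et al. (2018). Montanari, Ruan, and Yan (2018) attained this threshold without knowing the density.

Less is known when the errors are not identically distributed. Guionnet et al. (2022) and De and Kunisky (2025) treated known distributions or known variances, and Landa et al. (2026) treated unknown variances. Ding, Hopkins, and Steurer (2020) allowed arbitrary unknown distributions with mean zero and variance one, in the symmetric version of (1), and reached the classical threshold 1. These results leave open how much of the gap between 1 and $1/I$ can be closed when the shapes both vary and are unknown.

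### 1.2 Motivation and Main Idea

Let $\psi$ be a good score for the pooled histogram of the data, scaled to have average slope one. The pseudo data satisfy

$$\psi(X)\approx L+B+W,\qquad B_{ij}=E\psi(Z_{ij}),$$

where $W$ is centered noise and the entries of $B+W$ have mean square about $1/I$. The matrix $B$ vanishes for iid errors, and for symmetric errors when $\psi$ is odd. For asymmetric errors it can contain up to $d=np/(I\lambda^2)$ false patterns, each as strong as the true one.

The raw data are noisier, but they contain no false patterns. We therefore use the pseudo data to propose $d$ pairs of directions and the raw data to choose among them. Because the directions come in pairs, the second step is a symmetric $d\times d$ problem with noise variance $1/2$. It succeeds when $\lambda^2>d/2$, that is, when $\theta>(2I)^{-1/2}$. We prove that for large $I$ no method can improve this constant.

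Pruning a list of candidates with trusted data is an idea of Charikar, Steinhardt, and Valiant (2017). Hiding a message among imitations is classical for arbitrarily varying channels (Csiszár and Narayan 1988). Moitra, Perry, and Wein (2016) showed, in a different model, that an adversary can move a recovery threshold.

## 2. LIMITS OF DATA-ADAPTIVE PCA

### 2.1 Errors With a Pooled Distribution

Let $N=n+p\to\infty$ with $\sqrt{p/n}\to\gamma\in(0,\infty)$, and put $\kappa=\gamma+\gamma^{-1}$. The error distributions may depend on $N$. We assume:

**(A1)** The $Z_{ij}$ are independent of each other and of $(u,v)$, with $EZ_{ij}=0$ and $EZ_{ij}^2=1$, and $\sup_{N,i,j}E|Z_{ij}|^k<\infty$ for every $k$.

**(A2)** There is a distribution $F$ such that, for every bounded continuous $\phi$ and every $\delta>0$, the average of $E\phi(Z_{ij})$ over a submatrix tends to $\int\phi\,dF$. The convergence is uniform over submatrices that are a whole row, are a whole column, or have at least $\delta np$ entries.

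The individual errors need not have densities, and the array of their distributions need not be smooth or of low rank. Following Huber (1964), define

$$I(F)=\sup_{\phi\in C_c^\infty}\frac{(\int\phi'\,dF)^2}{\int\phi^2\,dF}\in[1,\infty].$$

This equals 1 only for Gaussian $F$. Let $\mathcal C(I)$ be the class of error sequences that satisfy (A1) and (A2) with $I(F)\ge I$. The minimax reconstruction error and the minimax threshold are

$$R(\theta,I)=\inf_{\check L}\ \sup_{\mathcal C(I)}\ \limsup_{N\to\infty}\frac{E\|\check L-L\|_F^2}{\lambda^2},\qquad \theta_c(I)=\inf\{\theta:R(\theta,I)<1\}.$$

The zero estimator has error 1. The infimum is over all sequences of estimators, which may depend on $\theta$ and $I$.

Section 3 constructs one randomized polynomial-time estimator $\hat L$ that uses no knowledge of $\theta$, $I$, or $F$. We write $\hat R(\theta,I)$ for its worst-case error over $\mathcal C(I)$, so that $R\le\hat R$.

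### 2.2 Recovery Below the Threshold of Ordinary PCA

Put $h(t)=t/(1+t)$, $a_u=\theta/\gamma$, and $a_v=\theta\gamma$.

**Theorem 1.** *Let $I>1$, and let $(m_u,m_v)$ be the largest solution in $[0,1]^2$ of*

$$\begin{aligned}m_u&=h\{a_um_v+(I-1)a_u\,h(a_vm_u)\},\\ m_v&=h\{a_vm_u+(I-1)a_v\,h(a_um_v)\}.\end{aligned}\tag{2}$$

*Then $\hat R(\theta,I)\le1-m_um_v$. This bound is below 1 whenever $\theta+(I-1)\theta^2>1$.*

*On the subclass of $\mathcal C(I)$ in which every $Z_{ij}$ is symmetric, the bound holds with (2) replaced by $m_u=h(Ia_um_v)$ and $m_v=h(Ia_vm_u)$. It is then below 1 whenever $\theta>1/I$.*

Thus any non-Gaussian pooled distribution can be exploited. The bound for symmetric errors is the error of optimally shrunken PCA under Gaussian noise of variance $1/I$. For large $I$ it is asymptotic to $\kappa/(\theta I)$, which we call the Fisher benchmark.

### 2.3 Minor Patterns and Major Patterns

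The next two theorems determine the cost of dropping symmetry as $I\to\infty$, the regime in which adaptation has the most to offer.

**Theorem 2.** *For every fixed $t>0$,*

$$\lim_{I\to\infty}R\Big(\frac t{\sqrt{2I}},I\Big)=\lim_{I\to\infty}\hat R\Big(\frac t{\sqrt{2I}},I\Big)=1-\big(1-t^{-2}\big)_+^2 .$$

*Moreover, $\sqrt{2I}\,\theta_c(I)\to1$.*

Apart from the factor $\sqrt2$, the threshold is the geometric mean of the classical threshold 1 and the iid threshold $1/I$. Since $\theta_c$ is nonincreasing, Theorems 1 and 2 give, for some $c_\gamma>0$ and all $I>1$,

$$c_\gamma I^{-1/2}\le\theta_c(I)\le\frac2{1+\sqrt{4I-3}} .$$

**Theorem 3.** *For every fixed $\theta>0$,*

$$\lim_{I\to\infty}I\,R(\theta,I)=\lim_{I\to\infty}I\,\hat R(\theta,I)=\frac\kappa\theta\,\Pi(\theta),$$

*where*

$$\Pi(\theta)=\max_{b\ge0}\ \frac{1+(1+2\theta/\kappa)b^2}{(1-b^2)^2+\theta b^2\{\kappa+(\kappa+\theta)b^2\}}.\tag{3}$$

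*We have $\Pi(\theta)=1$ if $\theta\ge3\kappa/(\kappa^2-2)$, and $\Pi(\theta)>1$ otherwise.*

The factor $\Pi$ is the price of asymmetry relative to the Fisher benchmark. The maximizing $b$ is the size of the most harmful false patterns relative to the true one. For a square matrix,

$$\Pi(\theta)=\frac{1+\theta}{4(\sqrt{1+\theta}-1)}\quad(\theta\le3),\qquad \Pi(\theta)=1\quad(\theta\ge3).$$

The distinction between major and minor patterns drawn by Lim and Oh (2016) therefore has a sharp counterpart that applies to all methods. The proofs are in the supplementary materials below.

## 3. ALGORITHM

For any $s>I^{-1/2}$ there is a function $\psi$, smooth and constant outside a compact set, with

$$\int\psi\,dF=0,\qquad\int\psi'\,dF=1,\qquad\int\psi^2\,dF<s^2.\tag{4}$$

We first describe three procedures for given $\psi$, $s$, and $\lambda$, and then remove the need to know them.

Give the entries independent uniform labels in $[0,1]$. A *part* $\Omega$ of fraction $\alpha$ consists of the entries whose labels lie in a fixed interval of length $\alpha$. Define

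$$Y_\Omega=\alpha^{-1}1_\Omega\circ\psi(X),\qquad X_\Omega=\alpha^{-1}(1_\Omega\circ X+1_{\Omega^c}\circ G_\Omega).$$

Here $\circ$ is the entrywise product, and $G_\Omega$ is a fresh standard Gaussian matrix that keeps the noise variances equal. Each procedure uses disjoint parts with labels in $(\eta,1]$, for a small $\eta>0$. Write

$$\mathcal H(A)=\frac1\lambda\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad x=\begin{pmatrix}u\\v\end{pmatrix},\qquad\operatorname{sym}A=\frac{A+A^T}2 .$$

The first $p$ and the last $n$ coordinates of $\mathbb R^N$ are called sides $u$ and $v$.

**Procedure 1 (walks).** Use parts $\Omega_1,\Omega_2$ of fractions $\alpha=1-2\eta$ and $\eta$, and take $s<1$.

1. Let $\chi_{\mathsf X}(z)=z$ and $\chi_{\mathsf Y}(z)=\{\psi(z)-cz\}/(1-c)$, where $c=\int z\psi\,dF$. For each letter $k\in\{\mathsf X,\mathsf Y\}$, put $E^k=\mathcal H(\alpha^{-1}1_{\Omega_1}\circ\chi_k(X))$.
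2. For a word $w=w_1\cdots w_r$, let $M_w(i_0,i_r)$ be the sum of $\prod_jE^{w_j}_{i_{j-1}i_j}$ over walks $i_0,\dots,i_r$ with $i_{j+1}\ne i_{j-1}$. The empty word gives $\mathbf I$.
3. Starting from a side $\varsigma$, form a random word of $\ell$ blocks. With probability $1-\beta_\varsigma$, append $\mathsf X$ and change side. With probability $\beta_\varsigma$, append $\mathsf{YX}$ and keep the side. Row $i$ of $M$ is row $i$ of $M_w$, averaged over the word started from the side of $i$.
4. Let $d=\lceil\delta N\rceil$. Choose $\hat U,\hat V$ with $d$ orthonormal columns whose spans contain the two sides of the $d$ leading left singular vectors of $M$. Return the best rank-one approximation of $\hat U\hat U^TX_{\Omega_2}\hat V\hat V^T$.

The version for symmetric errors takes $\chi_{\mathsf X}=\psi$ odd and $\beta_u=\beta_v=0$.

**Procedure 2 (screening).** Use parts $\Omega_1,\Omega_2$ of fractions $\eta$ and $1-2\eta$.

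1. Let $d=\lceil(1+\eta)s^2np/\lambda^2\rceil$, and let $\hat U,\hat V$ hold the $d$ leading singular pairs of $Y_{\Omega_1}$.
2. Let $\hat\zeta$ be the top unit eigenvector of $\operatorname{sym}(\hat U^TX_{\Omega_2}\hat V)$. Put $\tilde u=\hat U\hat\zeta$ and $\tilde v=\hat V\hat\zeta$, and return $m\lambda\tilde u\tilde v^T$, where $m$ is a shrinkage factor.

**Procedure 3 (one weighted step).** Use parts $\Omega_1,\Omega_2,\Omega_3$ of fractions $\eta$, $\eta$, and $1-3\eta$. With $D=\operatorname{diag}(\gamma^{-1}\mathbf I_p,\gamma\mathbf I_n)$, define

$$Q(\mathcal B)=(\mathbf I-\mathcal B)D(\mathbf I-\mathcal B)+\theta\mathcal B^2,$$
$$K_1(\mathcal B)=Q(\mathcal B)^{-1}(\mathbf I-\mathcal B)D,\qquad K_2(\mathcal B)=\theta\,Q(\mathcal B)^{-1}\mathcal B^2.$$

1. Obtain $\tilde x=(\tilde u,\tilde v)$ from $\Omega_1$ and $\Omega_2$ as in Procedure 2. Put $\hat{\mathcal B}=\mathcal H(Y_{\Omega_1}-\lambda\tilde u\tilde v^T)$.
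2. Return $\lambda\hat u\hat v^T$, where $\hat x=(\hat u,\hat v)$ is given by
$$\hat x=\tilde x+K_1(\hat{\mathcal B})\{\mathcal H(Y_{\Omega_3})\tilde x-\tilde x\}+K_2(\hat{\mathcal B})\{\mathcal H(X_{\Omega_3})\tilde x-\tilde x\}.$$

**Selection.** Fix a sequence $(\phi_j)$ in $C_c^\infty$ that is dense in the $C^1$ norm and closed under taking odd parts. Run all the procedures with $\psi=c_1\phi_j+c_2$ and $j,\ell\le\log N$. Let every real tuning constant, including $\theta$, $s$, and $c$, range over the admissible multiples of $1/\lfloor\log N\rfloor$ of size at most $\log N$. Add the zero matrix to these candidates. The estimator $\hat L$ is the candidate closest in Frobenius norm to $X_{\Omega_0}$, where $\Omega_0$ has labels in $[0,1/\log N]$.

Two remarks follow.

1. There are polylogarithmically many candidates, and $M$ is computed by a recursion over directed edges. The total number of matrix operations and function evaluations is polynomial in $N$.
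2. Sums over nonbacktracking or self-avoiding walks are an established tool (Krzakala et al. 2013; Ding, Hopkins, and Steurer 2020). The feature needed here is that two pseudo-data steps are never adjacent, which stops the unknown bias from compounding.

## 4. LEAST FAVORABLE ERRORS

Fix $b>0$ and $s\in(0,1)$. Let $d=\lceil s^2np/(b\lambda)^2\rceil$, let $(u_l,v_l)$ be independent copies of $(u,v)$, and let $G$ be a standard Gaussian matrix. With $\sigma^2=1-s/4$, put

$$B^*=b\lambda\sum_{l=1}^du_lv_l^T,\qquad Y^*=L+B^*,\qquad X^*=L+\sigma G.\tag{5}$$

**Proposition 1.** *If $I\le s^{-2}e^{-4\pi^2s}$, then*

$$R(\theta,I)\ge\limsup_{N\to\infty}\lambda^{-2}E\|L-E[L\mid X^*,Y^*]\|_F^2 .$$

The proof rounds Gaussian noise to a grid with offset $B^*_{ij}$, using the dithering device of Gray and Stockham (1993). The bound holds even when the pooled distribution is known.

The effect does not depend on grids. Let $Z_{ij}$ equal $B^*_{ij}$ or $\sqrt2G_{ij}-B^*_{ij}$ with equal probability. Given $B^*$, these errors are skewed, with mean zero and variance $1+B_{ij}^{*2}$, so they meet (A1) only approximately. Their pooled distribution is the contaminated normal $\frac12N(0,s^2)+\frac12N(0,2+s^2)$, whose iid threshold is of order $s^2$. Each observation is $Y^*_{ij}$ or $2X^*_{ij}-Y^*_{ij}$, with $\sigma^2=1/2$ in (5). Inequality (S.5) below then rules out recovery for $\theta\le cs$, for any $c<1/2$ and all small $s$.

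## 5. CONCLUDING REMARKS

In model (1), under (A1) and (A2), a non-Gaussian pooled distribution always allows recovery below the threshold of ordinary PCA. Symmetric errors allow the full iid gain. With asymmetric errors and large Fisher information, strong patterns keep that gain to first order, while the worst-case threshold improves only by a factor $\sqrt{2I}$.

The constants in Theorems 2 and 3 are exact only as $I\to\infty$. At fixed $I$ we determine the threshold up to a constant factor. Higher rank, unequal variances, and errors with few moments are not covered, and the procedures have not been studied numerically.

## SUPPLEMENTARY MATERIALS

### S.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. The limit $N\to\infty$ is always taken first, and "whp" means with probability tending to one. The *loss* of $\check L$ is $\|\check L-L\|_F^2/\lambda^2$. Constants $C$ never depend on $s$, $\psi$, or the error distributions. We use four known results.

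**(F1)** Let a $p\times n$ matrix $A$ have independent centered entries bounded by $r$, with all row and column sums of variances at most $\nu^2$. Then $P(\|A\|>C\nu+t)\le Ne^{-t^2/(Cr^2)}$ (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13).

**(F2)** Let $A$ be a fixed symmetric $d\times d$ matrix plus a sum of independent centered symmetric matrices of norm at most $r$. Put $\nu^2=\|E(A-EA)^2\|$ and $\nu_*^2=\sup_{\|y\|=\|y'\|=1}\operatorname{Var}(y^TAy')$. With probability at least $1-de^{-t}$, the spectra of $A$ and of a Gaussian matrix with the same mean and covariances are within Hausdorff distance $C(\nu_*t^{1/2}+r^{1/3}\nu^{2/3}t^{2/3}+rt)$ (Brailovskaya and van Handel 2024, Theorem 2.6).

**(F3)** Let $S=t\zeta\zeta^T+\sqrt{2/d}\operatorname{sym}G$, where $\zeta$ is a unit vector and $G$ is a $d\times d$ standard Gaussian matrix. For $t\ge1$, $\lambda_{\max}(S)\to t+1/t$ in probability (Benaych-Georges and Nadakuditi 2011).

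**(F4)** If $\zeta$ in (F3) is uniform on the sphere, then $E\|E[\zeta\zeta^T\mid S]\|_F^2\to(1-t^{-2})_+^2$ for every $t>0$. Lelarge and Miolane (2019) prove this for Gaussian $\zeta$. Fixing its length and observing the diagonal change the mutual information by $o(d)$. By concavity in $t^2$, they leave unchanged the limiting derivative, which determines the error.

By (A1) and (A2), every continuous $\phi$ of polynomial growth satisfies

$$\max_{|y_i|,|y'_j|\le1}\Big|\sum_{i,j}y_iy'_jA_{ij}\Big|=o(N^2),\qquad A_{ij}=E\phi(Z_{ij})-\int\phi\,dF.\tag{S.1}$$

Since $\operatorname{tr}(AA^T)^2$ is at most a constant times $N^2$ times this maximum, we also have $\|A\|=o(N)$.

For a part $\Omega$ of fraction $\alpha$, put

$$B=E\psi(Z),\qquad W_\Omega=\alpha^{-1}1_\Omega\circ\psi(Z)-B,\qquad Z_\Omega=1_\Omega\circ Z+1_{\Omega^c}\circ G_\Omega .$$

The pair $(W_\Omega,Z_\Omega)$ is centered and independent of $x$. Let $\mathcal G_\Omega$ be generated by $x$, the labels, and the data and added noise of the parts disjoint from $\Omega$. Given $\mathcal G_\Omega$, the entries of $Z_\Omega$ are independent, with mean zero and variance one. By (4), for large $N$,

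$$\|B\|_F^2\le s^2np,\qquad\|B\|_F^2+E\|W_\Omega\|_F^2\le s^2np/\alpha.\tag{S.2}$$

**Lemma S.1.** *Fix $\alpha>0$.*

*(a) In operator norm, $X_\Omega=L+Z_\Omega/\alpha+o_P(\sqrt N)$ and $Y_\Omega=L+B+W_\Omega+o_P(\sqrt N)$.*

*(b) The bounds $\|Z_\Omega\|\le C\sqrt N$ and $\|W_\Omega\|\le Cs\sqrt{N/\alpha}$ hold whp, and in $L^2$ for large $N$. Also $\|Bv\|+\|B^Tu\|\le Cs\sqrt N$ whp.*

*(c) Let $U,V$ have $d\asymp N$ orthonormal columns and let $\zeta$ be a unit vector, all $\mathcal G_\Omega$-measurable. Then $\|U^TZ_\Omega V\|\le3\sqrt d$ whp, and (F3) holds with $U^TZ_\Omega V$ in place of $G$.*

*Proof.* (a) Taylor expansion gives

$$Y_\Omega=B+W_\Omega+L+A\circ L+O_P(1),\qquad A=\alpha^{-1}1_\Omega\circ\psi'(Z)-11^T,$$

because $\|L\circ L\|_F=O_P(1)$. The matrix $A$ has bounded entries, and $\|A\|=o_P(N)$ by (S.1) and (F1). Now $A\circ L=\lambda\operatorname{diag}(u)A\operatorname{diag}(v)$. Coordinates of $u$ and $v$ of size at most $K/\sqrt N$ contribute at most $\lambda K^2\|A\|/N=o_P(\lambda)$. The others contribute, in Frobenius norm, a multiple of $\lambda$ that vanishes as $K\to\infty$. The same argument treats $X_\Omega$.

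(b) By (A1), we may truncate the entries of $Z_\Omega$ at $N^{1/10}$ and restandardize them, with negligible effect. The first two bounds then follow from (F1), using (A2) for the row and column sums of $W_\Omega$. The Gaussian quadratic form $\|Bv\|^2$ has mean at most $s^2p$. Its variance is at most $2\|B\|^2\|B\|_F^2/n^2=o(N^2)$. The term $B^Tu$ is similar.

(c) Condition on $\mathcal G_\Omega$. Apply (F2) to $t\sqrt{d/2}\,\zeta\zeta^T+\operatorname{sym}(U^TZ_\Omega V)$ and to the symmetric dilation of $U^TZ_\Omega V$. In both cases $r=O(N^{1/10})$, $\nu=O(\sqrt N)$, and $\nu_*=O(1)$, so the comparison error is $o_P(\sqrt N)$. The Gaussian model of $U^TZ_\Omega V$ has iid standard entries. ∎

**Lemma S.2.** *For any fixed procedure and tuning, with output $L'$,*

$$\limsup E\,\mathrm{loss}(\hat L)\le\limsup E\min\{\mathrm{loss}(L'),1\},$$

*where the real tuning constants of $L'$ are rounded to the grid.*

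*Proof.* Let $\Delta$ be the maximum of $|\langle A,X_{\Omega_0}-L\rangle|$ over normalized differences $A$ of two candidates. These have rank at most two and are $\mathcal G_{\Omega_0}$-measurable. With $\alpha=1/\log N$,

$$X_{\Omega_0}-L=(\alpha^{-1}1_{\Omega_0}-11^T)\circ L+Z_{\Omega_0}/\alpha .$$

The first term has norm at most $\lambda\|u\|_\infty\|v\|_\infty\|\alpha^{-1}1_{\Omega_0}-11^T\|$. Each $\langle A,Z_{\Omega_0}\rangle$ has second moment one. Hence $E\Delta^2$ is polylogarithmic, by (F1). The definition of $\hat L$ gives

$$\|\hat L-L\|_F^2\le\|L'-L\|_F^2+2\Delta\|\hat L-L'\|_F,$$

and so $\|\hat L-L\|_F\le\|L'-L\|_F+2\Delta$. The same holds for the zero candidate, whose loss tends to 1 in $L^1$. ∎

The arguments below use real tuning constants only through their limits, so we omit the rounding. The exact value $c_2=0$, needed for odd $\psi$, lies on the grid.

### S.2 Proof of Theorem 1

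Both functions $\chi_k$ have mean zero and average slope one under $F$, and they are orthogonal under $F$. In addition, $E\chi_{\mathsf X}(Z_{ij})=0$ for every entry. Their variances are $\omega_{\mathsf X}=1$ and

$$\omega_{\mathsf Y}\le\frac{s^2-c^2}{(1-c)^2}\le\frac1{s^{-2}-1}.$$

For a word $w$, put $\nu_\varsigma(w)=\prod_j\omega_{w_j}/(\alpha a_{\varsigma_j})$, where $\varsigma_1=\varsigma$ and the sides alternate. Let $\langle\cdot,\cdot\rangle_\varsigma$ be the inner product on side $\varsigma$, and let $x'$ be an independent copy of $x$.

**Lemma S.3.** *If neither $w$ nor $w'$ contains $\mathsf{YY}$, then*

$$\langle M_wx,M_{w'}x\rangle_\varsigma\to\sum_{w''}\nu_\varsigma(w'')\quad\text{in }L^2,$$

*where $w''$ ranges over the common prefixes of $w$ and $w'$, including the empty one. Also*

$$E\langle M_wx',M_{w'}x'\rangle_\varsigma\to1\{w=w'\}\,\nu_\varsigma(w).$$

*Proof.* The inner product is a sum over *chains*. A chain consists of two walks, its arms, which leave a common root and each end with a factor of $x$. The first two moments involve one chain and two chains, respectively.

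Expand each $\chi_k(Z_{ij}+L_{ij})$ in powers of $L_{ij}$, to a fixed order so high that the remainders contribute $o(1)$. The power selected at a step is its *order*. Write each coordinate $x_i$ as a standard Gaussian $g_i$ times a constant of order $N^{-1/2}$.

Group the terms by their orders and their pattern of coinciding vertices. Suppose that vertex $i$ is visited $k_i$ times and carries $f_i$ Gaussian factors. A chain with $r$ steps and total order $q$ has scale $N^{-r/2-q/2-1}$, makes $r+1$ visits, and carries $2q+2$ Gaussian factors. A pattern therefore contributes $O(N^e)$, where

$$e=\sum_i\Big(1-\frac{k_i}2-\frac{f_i}4\Big).$$

It contributes zero unless every $f_i$ is even. It also contributes zero if an $\mathsf X$-step of order zero is alone on its edge. We discard such patterns.

*The exponent is at most zero.* A nonroot vertex visited once has $f_i\ge2$. At the end of an arm, this follows from parity. In the interior, the two adjacent steps are alone on their edges, and one of them is an $\mathsf X$-step, which must have positive order. Thus the only positive summands of $e$ come from *bare* roots, those with $k_i=1$ and $f_i=0$. Each contributes $1/2$.

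Follow an arm of a chain with a bare root, starting from its end. As long as the vertices are visited once, parity forces each step to have odd order. The arm therefore meets a multiply visited vertex before the root, and brings a Gaussian factor to it. Call the first such position the *stop* of the arm. The two factors at the stops contribute $-1/2$, and hence $e\le0$.

Equality requires three things:

- Every multiply visited vertex has exactly two visits.
- These vertices carry no Gaussian factors other than the one counted at each stop.
- Every other vertex, except a bare root, has $f_i=2$.

*Patterns with $e=0$.* Such a pattern contributes a constant times an average, over vertex labels, of a product of bounded functions, one for each distinct edge. Noninjective labelings are negligible. By (S.1), we may replace the edge functions one at a time by their values under $F$. After this replacement, any step of order zero that is alone on its edge gives zero.

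If the root of a chain is not bare, follow the whole chain from one end. It cannot meet a multiply visited vertex, since it would bring an extra factor there. It is therefore a simple path of steps of order one.

If the root is bare, its two steps have order zero and must share an edge. They supply both visits to the next vertex. If one arm stops there, parity forces the other to stop there too. Otherwise both following steps have order zero and, since the arms do not backtrack, must again share an edge. Continuing in this way, we find a doubled simple path of order zero, followed by two disjoint, possibly empty, tails of order one.

In either case, different chains share no vertex. The limit of the second moment is therefore the square of the limit of the first.

Steps of order one contribute the factor 1. A doubled step contributes zero if its two letters differ. If both letters are $k$ and the step leaves side $\varsigma$, it contributes $\omega_k/(\alpha a_\varsigma)$, because $\lambda^2/p\to a_u$ and $\lambda^2/n\to a_v$. This proves the first limit. With $x'$ at the ends, the two ends must coincide, so both tails are empty. This proves the second. ∎

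Apply the lemma to $y=Mx$. In $L^2$, we have $\langle x,y\rangle_\varsigma\to1$ and $\langle y,y\rangle_\varsigma\to q^{(\ell)}_\varsigma$. Here $q^{(0)}=(1,1)$, and conditioning on the first block gives

$$q_u^{(\ell+1)}=1+(1-\beta_u)^2\frac{q_v^{(\ell)}}{\alpha a_u}+\beta_u^2\frac{\omega_{\mathsf Y}}{\alpha a_u}\Big(1+\frac{q_u^{(\ell)}}{\alpha a_v}\Big),\tag{S.3}$$

together with the same equation with the sides exchanged. Write this as $q^{(\ell+1)}=r+Aq^{(\ell)}$, where $r\ge(1,1)$ and $A$ is nonnegative. The second limit of the lemma gives

$$\limsup E\|M\|_F^2/N\le 1^TA^\ell1 .$$

If the solution of (2) is zero, the zero candidate proves the bound. Otherwise both coordinates are positive. Take $m'=\rho m$ with $0<\rho<1$. By strict concavity of $h$, the right side of (2) at $m'$ exceeds $m'$. This remains true with $\alpha a_\varsigma$ and $s^{-2}$ in place of $a_\varsigma$ and $I$, provided that $\eta$ is small and $s^{-2}$ is close to $I$.

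Put $q^*=(1/m'_u,1/m'_v)$, and choose $\beta_u,\beta_v$ to minimize (S.3) at $q^*$. Since

$$\min_\beta\{(1-\beta)^2/S_1+\beta^2/S_2\}=1/(S_1+S_2),$$

we obtain $r+Aq^*\le q^*$. Hence $q^{(\ell)}\le q^*$ for all $\ell$, and $A^\ell\to0$.

The matrix $L^\dagger=\lambda m_u'm_v'\,y_uy_v^T$ therefore has loss at most $1-m_u'm_v'+o_P(1)$. The distance from $y$ to the leading $d$-dimensional left singular space of $M$ is at most $\|M\|_F\|x\|/\sqrt d$. For fixed $\delta$, this is arbitrarily small in probability when $\ell$ is large.

The matrix $\bar L=\hat U\hat U^TL\hat V\hat V^T$ is the best approximation of $L$ with columns and rows in the two selected spaces. Its loss thus exceeds that of $L^\dagger$ by at most an arbitrarily small amount. By Lemma S.1(a) and (c), the output of Procedure 1 is within $C\sqrt d/\eta$ of $\bar L$ in Frobenius norm, whp. Let $\ell\to\infty$, $\delta\to0$, and $\rho\to1$, in this order, and apply Lemma S.2.

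The derivative of (2) at zero is a positive matrix with leading eigenvalue $\theta+(I-1)\theta^2$. If this exceeds 1, a small multiple of the positive eigenvector is a subsolution, and monotone iteration gives a positive solution.

For symmetric errors, the odd part of $\psi$ satisfies (4) and has mean zero at every entry. The same proof applies with $\beta=0$ and $\omega_{\mathsf X}\le s^2$. The recursion becomes $q_u^{(\ell+1)}=1+\omega_{\mathsf X}q_v^{(\ell)}/(\alpha a_u)$, and the leading eigenvalue becomes $I\theta$. ∎

### S.3 Proof of Proposition 1

Put $\epsilon=\sqrt s$. Let $[\,\cdot\,]$ denote unbiased random rounding to one of the two nearest points of $\epsilon\mathbb Z$, and let $\xi_{ij}$ be independent and uniform on $[-\epsilon/2,\epsilon/2]$. Define

$$Z_{ij}=B^*_{ij}+[\sigma G_{ij}+\xi_{ij}-B^*_{ij}].$$

Given $B^*$, these errors are independent and centered, and $|Z_{ij}-\sigma G_{ij}|\le2\epsilon$. The number being rounded is uniform modulo $\epsilon$, so the variance is $\sigma^2+\epsilon^2/12+\epsilon^2/6=1$. Thus (A1) holds.

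Let $P_c$ be the error distribution when $B^*_{ij}=c$, and let $F$ be its mixture over $c\sim N(0,s^2)$. For bounded continuous $\phi$, put $A_{ij}=\int\phi\,dP_{B^*_{ij}}-\int\phi\,dF$.

Four entries of $B^*$ at the corners of a rectangle converge to independent $N(0,s^2)$ variables. Hence $E\operatorname{tr}(AA^T)^2=o(N^4)$, which controls all large submatrices. Given the $u_l$, each row of $B^*$ has iid centered Gaussian entries, with variance tending to $s^2$ uniformly over rows in probability. Hoeffding's inequality then controls all rows, and likewise all columns. Countably many test functions suffice. There are therefore sets $\mathcal E_N$ with $P(B^*\in\mathcal E_N)\to1$ such that every sequence of offsets from these sets satisfies (A2).

Take $\phi(z)=\sin(kz)$ with $k=2\pi/\epsilon$, cut off smoothly far from the origin. Since $Z_{ij}\equiv B^*_{ij}$ modulo $\epsilon$,

$$I(F)\ge\frac{k^2e^{-k^2s^2}}{k^2s^2}=s^{-2}e^{-4\pi^2s}.$$

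Finally, $X=Y^*+[X^*+\xi-Y^*]$ is a randomized function of $(X^*,Y^*)$. The risk of any estimator, averaged over $B^*$, is thus at least the stated Bayes risk. Projecting the estimator on the Frobenius ball of radius $2\lambda$ increases its risk by at most $o(1)$ and makes that risk bounded. Some element of $\mathcal E_N$ then has risk at least the average minus $o(1)$. ∎

### S.4 Proof of Theorem 2

**Upper bound.** Take $s^2=1/(I-1)$. Constants may now depend on $\eta$ and $\gamma$. We first show that, when $s/\sqrt\theta$ is small, Procedure 2 whp admits a unit vector $\zeta$ with

$$\|u-\hat U\zeta\|+\|v-\hat V\zeta\|\le Cs/\sqrt\theta.\tag{S.4}$$

By (S.2), the $d$th singular value of $B$ is at most $\lambda(1+\eta)^{-1/2}$. By Weyl's inequality and Lemma S.1, all eigenvalues of $\mathcal H(Y_{\Omega_1})$ after the first $d$ are at most $(1+\eta)^{-1/2}+Cs/\sqrt\theta$. The same lemma gives $\|\mathcal H(Y_{\Omega_1})x-x\|\le Cs/\sqrt\theta$. So $x$ is within $Cs/\sqrt\theta$ of the leading eigenspace, which is $\{(\hat U\zeta,\hat V\zeta):\zeta\in\mathbb R^d\}$. Normalizing its projection proves (S.4), with $\zeta$ measurable for $\mathcal G_{\Omega_2}$.

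Now let $\theta=t/\sqrt{2I}$. For $t\le1$ the zero candidate suffices, so assume $t>1$. Put $\tau=\sqrt{d/2}/(1-2\eta)$ and $t'=\lambda/\tau$. Then $t'$ tends to $t$ as $I\to\infty$ and then $\eta\to0$. By (S.4),

$$\tau^{-1}\operatorname{sym}(\hat U^TX_{\Omega_2}\hat V)=t'\zeta\zeta^T+\sqrt{2/d}\operatorname{sym}(\hat U^TZ_{\Omega_2}\hat V)+A,$$

where $\|A\|\le C\sqrt s$ whp. Let $\Lambda(t')$ be the largest eigenvalue of the right side without $A$. For $0<\epsilon<t'-1$, evaluating the quadratic form at $\hat\zeta$ gives

$$\Lambda(t')-2\|A\|\le\Lambda(t'-\epsilon)+\epsilon\langle\zeta,\hat\zeta\rangle^2 .$$

Lemma S.1(c) now yields, whp,

$$\langle\zeta,\hat\zeta\rangle^2\ge1-\frac1{t'(t'-\epsilon)}-\frac{C\sqrt s}\epsilon .$$

The loss is at most $1-2m\langle\zeta,\hat\zeta\rangle^2+m^2+C\sqrt s$. Choose $m=1-t^{-2}$. Let $I\to\infty$ and then $\eta,\epsilon\to0$. Lemma S.2 gives the bound $1-m^2$.

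**Lower bound.** Choose $s$ with $s^{-2}e^{-4\pi^2s}=I$, so that $s\sim I^{-1/2}$, and take $b=1$ in (5). Let $O$ be an independent Haar orthogonal matrix of order $d+1$. Define

$$\tilde U=[u,u_1,\dots,u_d]O,\qquad\tilde V=[v,v_1,\dots,v_d]O,\qquad\zeta=O^Te_1 .$$

The vector $\zeta$ is uniform on the sphere and independent of $(\tilde U,\tilde V)$. Reveal this pair, which determines $Y^*=\lambda\tilde U\tilde V^T$. We have $L=T(\lambda\zeta\zeta^T)$, where $T(A)=\tilde UA\tilde V^T$ acts on symmetric matrices. With probability exponentially close to one, $\|T\|\le K$, where $K$ is any constant larger than

$$K_0=\lim\,(1+\sqrt{d/p})(1+\sqrt{d/n})=\theta^{-1}(\sqrt\theta+s\gamma^{-1/2})(\sqrt\theta+s\gamma^{1/2}).$$

On this event, $X^*$ can be generated from $\lambda\zeta\zeta^T+(\sigma/K)\operatorname{sym}G'$, with $G'$ standard Gaussian. To do so, apply $T$ and add independent Gaussian noise with covariance $\sigma^2(\mathbf I-TT^*/K^2)$. Jensen's inequality and (F4), followed by $K\downarrow K_0$, give

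$$\limsup\lambda^{-2}E\|E[L\mid X^*,Y^*]\|_F^2\le K_0^2\Big(1-\frac{\sigma^2s^2}{2\theta^2K_0^2}\Big)_+^2.\tag{S.5}$$

At $\theta=t/\sqrt{2I}$ we have $K_0\to1$, and the right side tends to $(1-t^{-2})_+^2$. Proposition 1 proves the lower bound.

If $t<1$ and $I$ is large, the right side of (S.5) is exactly zero. It is also zero at all smaller $\theta$, because $\theta K_0$ increases with $\theta$. Together with the upper bound, this gives $\sqrt{2I}\,\theta_c(I)\to1$. ∎

### S.5 Proof of Theorem 3

Constants may now depend on $\theta$, $\gamma$, and $\eta$, and in the lower bound on $b$. Define

$$Q_\theta(b)=\begin{pmatrix}\gamma^{-1}+(\gamma+\theta)b^2&-\kappa b\\-\kappa b&\gamma+(\gamma^{-1}+\theta)b^2\end{pmatrix}.$$

Computing its trace and determinant shows that $\max_b\operatorname{tr}Q_\theta(b)^{-1}=\kappa\Pi(\theta)$. The numerator of (3) minus its denominator is

$$b^2\{3-\theta(\kappa-2/\kappa)\}-b^4(1+\theta\kappa+\theta^2),$$

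which proves the last assertion of the theorem.

**Upper bound.** Take $s^2=1/(I-1)$ and $\alpha=1-3\eta$. Write $\mathcal B=\mathcal H(B)$, $\mathcal W=\mathcal H(W_{\Omega_3})$, $\mathcal Z=\mathcal H(Z_{\Omega_3})$, and $K_j=K_j(\mathcal B)$. A hat on $Q$ or $K_j$ means evaluation at $\hat{\mathcal B}$. Random bounds written with $O(\cdot)$ hold whp. Call a remainder $\rho$ *negligible* if $\limsup E\min(\|\rho\|^2,1)\le Cs^4$.

*Step 1: the weights.* Each singular pair of $B$, with singular value $\lambda b_l$, spans a plane invariant under $\mathcal B$ and $D$. On this plane, $Q$ equals $Q_\theta(b_l)\succeq C^{-1}(1+b_l^2)\mathbf I$. On the complement of these planes, $\mathcal B=0$. It follows that $Q^{-1}$ stays bounded when multiplied by up to two factors $\mathcal B$, and the same holds for $\hat Q$ and $\hat{\mathcal B}$. On the $l$th plane, $\|K_1-\mathbf I\|\le Cb_l$ and $\|K_2\|\le C\min(b_l^2,1)$. Hence (S.2) gives

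$$\|K_1-\mathbf I\|_F^2+\|K_2\|_F^2+\|K_2\|_*\le Cs^2N.\tag{S.6}$$

By (S.4) and Lemma S.1(c), $\lambda^{-1}\operatorname{sym}(\hat U^TX_{\Omega_2}\hat V)=\zeta\zeta^T+O(s)$. After a change of sign, which does not affect the output, $e=x-\tilde x$ is therefore $O(s)$. Consequently $\Delta=\hat{\mathcal B}-\mathcal B$ is $O(s)$. Use

$$\hat Q-Q=-\Delta D(\mathbf I-\mathcal B)-(\mathbf I-\hat{\mathcal B})D\Delta+\theta(\Delta\mathcal B+\hat{\mathcal B}\Delta)$$

in the resolvent identity. It shows that $\hat Q^{-1}-Q^{-1}$ and $(\hat Q^{-1}-Q^{-1})\mathcal B$ are $O(s)$. Since $\mathcal B$ and $\hat{\mathcal B}$ have Frobenius norm $O(s\sqrt N)$,

$$\|\hat K_1-K_1\|=O(s),\qquad\|\hat K_2-K_2\|_F=O(s^2\sqrt N).\tag{S.7}$$

*Step 2: an expansion.* The vectors $\tilde u,\tilde v$ have unit length, so $\mathcal H(L)\tilde x=x+O(s^2)$. Lemma S.1 then gives

$$\begin{aligned}\mathcal H(Y_{\Omega_3})\tilde x-\tilde x&=(\mathbf I-\hat{\mathcal B})e+(\mathcal B+\mathcal W)x+O(s^2),\\ \mathcal H(X_{\Omega_3})\tilde x-\tilde x&=e+\alpha^{-1}\mathcal Z\tilde x+O(s^2).\end{aligned}$$

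The identity $\hat K_1(\mathbf I-\hat{\mathcal B})+\hat K_2=\mathbf I$ cancels the initial error $e$, leaving

$$\hat x-x=\hat K_1(\mathcal B+\mathcal W)x+\alpha^{-1}\hat K_2\mathcal Z\tilde x+O(s^2).$$

Since $(\mathcal B+\mathcal W)x=O(s)$, we may replace $\hat K_1$ by $K_1$. The term $(K_1-\mathbf I)\mathcal Wx$ is negligible by (S.6), because $x$ is independent of $\mathcal W$. For $\mathcal G_{\Omega_3}$-measurable $A$ and $y$,

$$E\big[\|A\mathcal Zy\|^2\mid\mathcal G_{\Omega_3}\big]\le\|A\|_F^2\|y\|^2/\lambda^2 .$$

By (S.6) and (S.7), both $(\hat K_2-K_2)\mathcal Z\tilde x$ and $K_2\mathcal Ze$ are thus negligible. Up to a negligible remainder, $\hat x-x$ equals

$$y=\mathcal Ax,\qquad\mathcal A=\mathcal W+K_1\mathcal B+\alpha^{-1}K_2\mathcal Z .$$

*Step 3: the loss.* The matrix $\mathcal A$ is independent of $x$. Lemma S.1(b), (S.6), and Gaussian concentration give $y=O(s)$. The diagonal blocks of $\mathcal A$ have trace $O(s^2N)$, by (S.6) and because those of $\mathcal W$ and $\mathcal B$ vanish. The quadratic forms $\langle y_u,u\rangle$ and $\langle y_v,v\rangle$ have conditional variance at most $C\|\mathcal A\|_F^2/N^2\to0$, so they are $O(s^2)$.

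Up to a negligible remainder, $\hat u\hat v^T-uv^T$ equals $y_uv^T+uy_v^T$. The squared Frobenius norm of the latter is $\|y\|^2+O(s^4)$.

In $E\|y\|^2$, the cross terms involving $K_1\mathcal Bx$ vanish, since $\mathcal W$ and $\mathcal Z$ are centered. The remaining cross term is at most

$$CN^{-1}\|K_2\|_*\,E(\|\mathcal W\|\|\mathcal Z\|)\le Cs^3 .$$

On the $l$th plane, $\mathcal Bx$ has covariance $(1+o(1))b_l^2D^{-1}/\sqrt{np}$, and $\mathcal Zx$ has covariance $\mathbf I/(\theta\sqrt{np})$. Moreover, on this plane,

$$b_l^2K_1D^{-1}K_1^T+\theta^{-1}K_2K_2^T=b_l^2\,Q_\theta(b_l)^{-1}.$$

Using $\Pi\ge1$ and (S.2), we obtain

$$\begin{aligned}E\|y\|^2&\le\frac{1+o(1)}{\alpha^2\sqrt{np}}\Big\{\frac{\kappa E\|W_{\Omega_3}\|_F^2}{\lambda^2}+\sum_lb_l^2\operatorname{tr}Q_\theta(b_l)^{-1}\Big\}+Cs^3\\&\le\frac{\kappa\Pi(\theta)s^2}{\alpha^3\theta}+Cs^3+o(1).\end{aligned}$$

Apply Lemma S.2, multiply by $I$, and let $I\to\infty$ and then $\eta\to0$.

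**Lower bound.** Fix $b>0$ and choose $s$ with $s^{-2}e^{-4\pi^2s}=I$. We use an argument of van Trees type (Gill and Levit 1995), along directions that leave $Y^*$ unchanged.

The joint density of all the vectors in (5) and $X^*$ is proportional to $e^{-H}$, where

$$H=\frac p2\Big(\|u\|^2+\sum_l\|u_l\|^2\Big)+\frac n2\Big(\|v\|^2+\sum_l\|v_l\|^2\Big)+\frac{\|X^*-L\|_F^2}{2\sigma^2}.$$

The vector fields

$$\partial_{l1}=u_l\cdot\nabla_u-b^{-1}v\cdot\nabla_{v_l},\qquad\partial_{l2}=v_l\cdot\nabla_v-b^{-1}u\cdot\nabla_{u_l}$$

have zero divergence and annihilate $Y^*$. They satisfy $\partial_{lk}L=\lambda A_{lk}$, where $A_{l1}=u_lv^T$ and $A_{l2}=uv_l^T$. The scores $S_{lk}=\partial_{lk}H$ are

$$\begin{aligned}S_{l1}&=p\langle u,u_l\rangle-\frac nb\langle v,v_l\rangle-\frac\lambda\sigma u_l^TGv,\\ S_{l2}&=n\langle v,v_l\rangle-\frac pb\langle u,u_l\rangle-\frac\lambda\sigma u^TGv_l .\end{aligned}$$

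The vector $S_l=(S_{l1},S_{l2})^T$ is centered, with covariance

$$\Sigma=\sqrt{np}\,b^{-2}\{Q_{\theta/\sigma^2}(b)+o(1)\}.$$

Define

$$T=\sum_{l=1}^d\sum_{j,k=1}^2(\Sigma^{-1})_{jk}\,(A_{lj}S_{lk}-\partial_{lk}A_{lj}).$$

Integration by parts gives $E[T\mid X^*,Y^*]=0$ and $E\langle L,T\rangle=\lambda d\operatorname{tr}\Sigma^{-1}$.

The derivative $\partial_{lk}A_{lj}$ is zero for $j=k$ and equals $u_lv_l^T-uv^T/b$ otherwise. The derivative terms in $T$ thus have total $L^2$ norm $O(d/N)=O(s^2)$. The other terms sum to

$$[u,u_1,\dots,u_d]\begin{pmatrix}0&y'^T\\y&0\end{pmatrix}[v,v_1,\dots,v_d]^T,\qquad(y_l,y_l')^T=\Sigma^{-1}S_l .$$

The two outer matrices have norm at most $1+Cs$ with probability exponentially close to one. Also $E(\|y\|^2+\|y'\|^2)=d\operatorname{tr}\Sigma^{-1}\asymp s^2$. Hence $E\|T\|_F^2\le(1+Cs)\,d\operatorname{tr}\Sigma^{-1}$ for large $N$. By the Cauchy–Schwarz inequality,

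$$\frac{E\|L-E[L\mid X^*,Y^*]\|_F^2}{\lambda^2}\ge\frac{(E\langle L,T\rangle)^2}{\lambda^2E\|T\|_F^2}\ge\frac{s^2\operatorname{tr}Q_{\theta/\sigma^2}(b)^{-1}}{(1+Cs)\,\theta}-o(1).$$

Apply Proposition 1, multiply by $I$, and let $I\to\infty$. Taking the supremum over $b>0$ completes the proof. ∎
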